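# Compression Without Search: Tight Limits on Optimizing Description Length Objectives for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymptotically optimal description length objective guarantees that the best weights of a Transformer compress the labels as well as the best program does. It does not say how much of this compression a training algorithm can reach. The usual hardness arguments do not settle the question, because a sufficiently deep network could carry out the search in its forward pass. We determine the answer, including the leading constant. Suppose that $n$ binary labels on $\ell$-bit inputs have a $k$-bit two-part description, where $\ell\gg\log n$ and $\log(n\ell)\ll k\le n$. Then every optimizer with a computable time bound has worst-case codelength at least
$$(1-o(1))\min\{n,\sqrt{2nk\ell}\}.$$
This holds unconditionally, for every two-part or variational objective, prior and architecture. A Transformer attains the bound if the optimizer simply copies random training examples into its prompt. Relative to a random oracle, or under a pseudorandomness assumption, the lower bound extends to labels computed in polynomial time.

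## 1 Introduction

The Minimum Description Length (MDL) principle prefers the model that gives the shortest encoding of itself and the data. Shaw et al. (2025) showed how to apply it to Transformers with guarantees like those of Kolmogorov complexity. As the network grows, the minimum of their objective matches the best description by a program, up to an additive constant.

However, the guarantee concerns the minimum. In their experiments, standard optimizers stop far above it, and they identify efficient optimization as a central challenge. Could a different objective, paired with a different optimizer, reach the guaranteed codelength?

There is a reason to hope so. Bauwens & Zimand (2019) showed that a polynomial-time encoder, given a suitable target length, can compress any string to nearly its Kolmogorov complexity. The encoder sends a fingerprint, and the decoder does the search. An asymptotically optimal family has arbitrarily deep networks, so it seems to supply the decoder that this method needs. The same feature defeats the usual cryptographic arguments, which have to run the learned model.

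We show that deferring the search helps, and we determine exactly how much. Our contributions are:

- We give an asymptotically optimal family of codes for Transformers on which a linear-time optimizer reaches about $\min\{n,\sqrt{2nk\ell}\}$ bits. The optimizer is *few-shot prompting with random examples*. (Section 4)
- We prove our main result, a *matching lower bound for all optimizers and all codes*. It holds with probability $1-2^{-\Omega(k)}$, even if the prior and the map from weights to predictions are uncomputable. (Section 5)
- We extend the lower bound to *efficiently computable labels*, relative to a random oracle or under a pseudorandomness assumption. Here the optimizer has ample time to run a network that contains the $k$-bit solution. (Section 5.1)

**Table 1:** Worst-case codelengths for datasets with a $k$-bit two-part description, in the parameter range of Corollary 1.

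| Encoder | Code | Bits |
|---|---|---|
| Exact minimization (Shaw et al.) | Universal two-part | $k+O(1)$ |
| Polynomial time (Bauwens & Zimand) | Decoder reads all inputs together | $k+O(\log^2 n)$ |
| Linear time (Theorem 1) | Two-part, Transformer | $\le(1+o(1))\min\{n,\sqrt{2nk\ell}\}$ |
| Any computable time bound (Theorem 2) | Any two-part or variational | $\ge(1-o(1))\min\{n,\sqrt{2nk\ell}\}$ |

## 2 Background: Description Length Objectives

Logarithms are base 2. An *$(n,\ell)$-dataset* $D=(X,Y)$ is a list of $n\ge2$ examples $(x_i,y_i)\in\{0,1\}^\ell\times\{0,1\}$. A *predictor* $q$ assigns a label distribution to each input, and
$$\mathrm{NLL}(D;q)=-\sum_i\log q(y_i\mid x_i).$$
A *model function* $f$ is a predictor given by computable rational logits. Its complexity $K(f)$ is the length of its shortest program on a universal prefix Turing machine $T$. We take $T$ to simulate other machines step by step, with polynomial overhead. The benchmark is
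$$C^{\text{two-part}}(D)=\min_f\ K(f)+\mathrm{NLL}(D;f).$$
For a time and space bound $R=(R_t,R_s)$, let $\mathcal Z_R$ be the set of programs that halt within $R$, with valid logits, on every input. Restricting the minimum to these programs defines $C_R^{\text{two-part}}(D)$.

**Codes.** Hypotheses are finite strings, such as weights stored at finite precision. A *code* $M$ consists of a prior $\alpha$ on hypotheses, with total mass at most one, and a predictor $m(h)$ for each hypothesis $h$. Neither has to be computable. Alice and Bob both know $X$. If Alice chooses a posterior $\beta$, the cost of sending $Y$ to Bob is
$$L_M(D;\beta)=\mathbb E_{h\sim\beta}\Big[\log\frac{\beta(h)}{\alpha(h)}+\mathrm{NLL}(D;m(h))\Big].\tag{1}$$
This is the bits-back *variational* codelength, with the expectation outside the logarithm. A point mass $\beta$ gives a *two-part* code. Adaptive priors are covered by including their parameters in $h$. Gaussian mixtures followed by rounding are also covered, since rounding cannot increase KL divergence.

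**Transformers.** A family $\{M_R\}$ is *asymptotically optimal* if its minimum codelength is at most $C_R^{\text{two-part}}(D)+O(1)$, uniformly in $R$ and $D$. We use one result of Shaw et al. (2025, Section 4.1). For every $z\in\mathcal Z_R$, the weights $\mathtt{zmap}(T,R,z)$ make a Transformer encoder with $O(R_t)$ layers compute the same model function as $z$. The bits of $z$ are stored in the embeddings of its $R_s$ prompt tokens.

## 3 Problem Setting and Optimizers

**Definition 1 (optimizer).** An *optimizer* $A$ is a randomized algorithm that receives a dataset $D$ and an integer $k$, always halts, and outputs parameters $\phi$ of a posterior $\beta_\phi$. Its random choices are uniform draws from finite sets. The probabilities $\beta_\phi(h)$ are computable to any precision from $\phi$ and $h$. We write $K(A)$ for the length of a program specifying both computations, and $L_M(D;A)$ for the random codelength $L_M(D;\beta_\phi)$.

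Any training procedure with a computable time budget is an optimizer. This includes gradient descent on a network of any computable size, hyperparameter sweeps, and program search with a timeout. Supplying $k$ removes the need to estimate an uncomputable quantity.

The optimizer's output may be used in a much larger network than it was trained in, so our lower bounds quantify over all codes. The larger network may also have extra random weights, drawn independently of $D$ and $h$. These do not help: marginalizing them cannot increase KL divergence, and averaging the predictions over them cannot increase the loss.

## 4 Prompting with Random Examples

An optimizer can avoid searching for a model by giving the network enough examples to do the search itself.

**Theorem 1.** *There are an asymptotically optimal family $\{M_R\}$ of two-part codes for Transformer encoders and a linear-time optimizer $A$ with the following property. For every $(n,\ell)$-dataset $D$ and every model function $f$ with $K(f)\le k\le n$,*
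$$\limsup_{R_t,R_s\to\infty}\mathbb E\,L_{M_R}(D;A)\le \mathrm{NLL}(D;f)+\min\{n,\sqrt{2nk(\ell+1)}\}+O(\log n\ell).$$
*If $C^{\text{two-part}}(D)\le k$, the bound holds without the NLL term.*

Alice draws $d$ uniformly from $\{0,\dots,s-1\}$ and writes $d$ random examples into the prompt. The network predicts with a Bayesian mixture of programs, conditioned on these examples. On average, the prompt costs about $s\ell/2$ bits and the excess loss is at most $nk/s$. Balancing the two terms gives the theorem (Appendix A.1).

This scheme looks wasteful, since it spends $\ell$ bits on an input in order to reveal one label. If a single decoder could read all of $X$, a fingerprint of $Y$ with $k+O(\log^2n)$ bits would suffice with probability $0.99$ (Bauwens & Zimand, 2019, Theorem 1.1). But a model function sees one input at a time, so it cannot check such a fingerprint. We show next that no other method avoids the waste.

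## 5 A Lower Bound for Every Optimizer

Define
$$\Lambda=\ell-2\lceil\log n\rceil,\qquad L^\ast=\min\{n,\sqrt{2nk\Lambda}\}.$$

**Theorem 2.** *For every $\varepsilon>0$ there are $c_0,c_1>0$ such that the following holds. Let $A$ be an optimizer, let $\Lambda\ge1$, and let $c_0(K(A)+\log n\ell)\le k\le n$. There is a distribution over $(n,\ell)$-datasets, all satisfying $C^{\text{two-part}}(D)\le k$, such that for every code $M$,*
$$\Pr\big[L_M(D;A)\le(1-\varepsilon)L^\ast\big]\le2^{-c_1k}.$$
*The probability is over $D$ and the random choices of $A$.*

In these datasets the inputs are independent and uniform, and the labels are noiseless. The labeling programs read only $\ell$ input bits, so they lie in $\mathcal Z_R$ for large $R$. Every asymptotically optimal family therefore has minimum at most $k+O(1)$ on them, once $R$ is large.

**Corollary 1.** *Suppose $\log n=o(\ell)$, $\log n\ell=o(k)$ and $k\le n$. For every optimizer and every family of codes,*
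$$\limsup_{R_t,R_s\to\infty}\ \max_{D:\ C^{\text{two-part}}(D)\le k}\mathbb E\,L_{M_R}(D;A)\ \ge\ (1-o(1))\min\{n,\sqrt{2nk\ell}\},$$
*where $D$ ranges over $(n,\ell)$-datasets. The pair in Theorem 1 attains this value up to a factor $1+o(1)$.*

This follows directly from Theorems 1 and 2. In particular, no optimizer can guarantee to save a constant fraction of the label bits until $n$ exceeds about $2k\ell$. An exact minimizer does so once $n$ exceeds about $k$.

The exponentially small probability also rules out modest outside help. Suppose an optimizer receives $c_1k/2$ bits of advice, which may depend arbitrarily on the data and the code. Applying Theorem 2 to the optimizer that guesses the advice bounds the success probability by $2^{-c_1k/2}$. The same bound applies to selecting the best of $2^{c_1k/2}$ restarts by evaluating the objective exactly.

**Proof idea.** We hide $J$ rare classes among the inputs. Each has probability $\gamma$, and so contains about $w=\gamma n$ examples. The labels of class $j$ depend on a key of $j\kappa$ bits. A random mask makes the dataset look unstructured to Alice, so she cannot tell which examples are rare. Bob may know everything except the keys.

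We need to measure how many examples an arbitrary hypothesis $h$ contains. To do so, we draw a second dataset from the conditional law of $D$, given $h$ and the true labeling function. Let $V$ be the set of inputs that the two datasets share. We prove two facts:

1. The codelength is at least about $\Lambda|V|$, plus $w$ for each class that $h$ has not learned.
2. Learning class $j$ requires $\gamma|V|\gtrsim j\kappa$.

Choose $\gamma$ so that $\Lambda\kappa/\gamma=w$. Each further class then costs as much to learn as it saves, and every strategy pays about $Jw=J\sqrt{n\kappa\Lambda}$. The keys have $k\approx J^2\kappa/2$ bits in total, which gives $\sqrt{2nk\Lambda}$.

Finally, whether a choice of mask and classes defeats $A$ can be verified without reference to any code. A short program can therefore find such a choice, and only the keys contribute appreciably to $K(f)$. The formal proof is in Appendices A.2–A.6.

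### 5.1 Efficiently Computable Labels

The labeling programs in Theorem 2 run for longer than the optimizer. The next two theorems reverse this relation. In both, one efficiently samplable distribution is hard for all the optimizers considered. Proofs are in Appendix A.7.

**Theorem 3.** *Give programs and optimizers access to a random oracle. For every $\varepsilon>0$ there are $c_0,c_1>0$ such that the following holds whenever $\Lambda\ge1$ and $c_0\log n\ell\le k\le n$. There is a distribution over $(n,\ell)$-datasets, each having a $k$-bit two-part description whose program runs in time $\mathrm{poly}(n,\ell)$, such that*
$$\Pr\big[L_M(D;A)\le(1-\varepsilon)L^\ast\big]\le2^{-c_1k}$$
*for every $A$ making at most $2^{c_1k}$ queries. The code $M$ may depend arbitrarily on the oracle, and the probability includes the choice of oracle.*

To remove the oracle we use pseudorandomness. An *entropy estimator* takes a circuit and returns the Shannon entropy of its output on a uniform input, within $\pm1$. This task reduces to a promise problem in statistical zero knowledge, SZK (Goldreich et al., 1999).

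**Assumption 1.** For every polynomial stretch there is a polynomial-time pseudorandom generator that is secure against entropy estimation. That is, no polynomial-size family of oracle circuits distinguishes its output from uniform, with constant advantage at infinitely many lengths, regardless of which entropy estimator answers its queries.

**Theorem 4.** *Suppose Assumption 1 holds. Fix $\varepsilon>0$, a rational $\delta\in(0,1)$ and an integer $b\ge3$. For $n$ a power of two, let $k=\lceil n^\delta\rceil$ and $\ell=b\log n$. There are polynomial-time samplable distributions over $(n,\ell)$-datasets and a polynomial resource bound $R(n)$ such that:*

1. *For large $n$, every dataset in the support has $C^{\text{two-part}}_{R(n)}(D)\le k$.*
2. *If running $A$ and sampling from its posterior can be done by polynomial-size randomized circuits, then $\mathbb E\,L_M(D;A)\ge(1-\varepsilon)L^\ast$ for all large $n$ and every code $M$.*

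### 5.2 Limitations & Practical Considerations

First, these are worst-case bounds. They do not explain a failure on any particular task, such as parity. They also do not apply to a search that runs until it finds a good program, which has no computable time bound.

Second, the results concern codelength and not test error. A network given all the examples in its prompt may generalize well while compressing nothing.

Third, the forward pass in Theorem 1 enumerates programs and is impractical. The theorem serves to show that the lower bound cannot be raised.

Finally, Assumption 1 asks for more than ordinary pseudorandomness. Our leading constants also agree only when $\ell\gg\log n$. For $\ell=b\log n$ they differ by a factor $\sqrt{b/(b-2)}$.

## 6 Related Work

Shaw et al. (2025) and Musat (2026) relate the minima of neural network objectives to Kolmogorov complexity. Adriaans & Vitányi (2009) study successive approximation of the shortest two-part code. The closest work to ours is Bauwens & Zimand (2019), from which we take the model of a time-bounded encoder, a target length and an unrestricted decoder. For strings, they achieve polylogarithmic overhead and prove a logarithmic lower bound. For codes built from predictors, we show that the overhead grows as $\sqrt n$.

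An optimizer is a form of Occam algorithm (Blumer et al., 1987); see Goldberg et al. (2026) for a recent account. Cryptographic lower bounds (Kearns & Valiant, 1994) and compression by boosting (Schapire, 1990) both require hypotheses that can be evaluated efficiently. Hirahara (2022) proves NP-hardness of approximating the size of a consistent program, even with no time limit in the negative case. That result concerns estimating the optimum within a subpolynomial factor. Our optimizer is told $k$, and its output need not be checkable. We know of no earlier polynomial lower bound for this search problem.

Brown et al. (2021) and Feldman et al. (2025) give tasks on which every accurate learner must memorize much of its data. On our tasks a $k$-bit model fits the data, so memorization is forced only by the time bound. Liberty et al. (2016) show that sampling is essentially optimal for a different problem, sketching itemset frequencies.

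Several of our tools are borrowed. It is folklore that a learner can postpone its computation by storing examples. Theorem 1 combines this idea with Solomonoff's (1964) mixture and the averaging argument of Barron (1987). Rare inputs are a classical device in sample complexity bounds (Ehrenfeucht et al., 1989). Lemma 2 is a truncated second-moment argument of the kind used in detection problems (Ingster & Suslina, 2003), and Lemma 3 includes the standard proof of the Johnson bound. The link to SZK follows work on instance compression (Harnik & Naor, 2010; Drucker, 2015).

## 7 Conclusion

We determined how much of the guarantee of an asymptotically optimal objective survives when its minimizer is replaced by an algorithm. A minimum of $k$ bits becomes a worst-case reachable codelength of about $\min\{n,\sqrt{2nk\ell}\}$. Random examples in a prompt attain this value, and no change of objective, prior, architecture or optimizer improves its leading constant. Stronger guarantees for time-bounded training must therefore assume more about the data than the existence of a short program.

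## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Construction of the code family.** Fix a clock $t$. For $u\in\{0,1\}^t$, let $q_u(\cdot\mid x)$ be the prediction of $T$ with program tape $u$ and input $x$, if it halts within $t$ steps with valid logits. Otherwise let it be uniform. For a list $E$ of examples, define
$$\xi_t(E)=2^{-t}\sum_u\prod_{(x,y)\in E}q_u(y\mid x),\qquad Q_{t,E}(y\mid x)=\frac{\xi_t(E,(x,y))}{\xi_t(E)}.$$

Use a prefix-free encoding in which a list of $d\le n$ examples becomes a string $e$ of length $(\ell+1)d+O(\log n\ell)$. There is a header $b_t$ such that the program $b_te$ outputs rational logits whose log-probabilities are within $2^{-t}$ of those of $Q_{t,E}$. This program reads a bounded part of its input, so it lies in $\mathcal Z_R$ for large $R$. Let $t(R)$ be the largest $t\le R_s$ such that $b_te\in\mathcal Z_R$ for all encodings with $|e|\le t$. Then $t(R)\to\infty$.

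The code $M_R$ has two kinds of hypotheses:

- For $z\in\mathcal Z_R$, the hypothesis $0z$ has prior $2^{-|z|-1}$ and weights $\mathtt{zmap}(T,R,z)$.
- For $|e|\le t(R)$, the hypothesis $1e$ has prior $2^{-|e|-1}$ and weights $\mathtt{zmap}(T,R,b_{t(R)}e)$.

The first kind makes the family asymptotically optimal.

**The optimizer.** If $\sqrt{2nk(\ell+1)}\ge n$, output a fixed program for the uniform predictor, at cost $n+O(1)$. Otherwise put $s=\lceil\sqrt{2nk/(\ell+1)}\rceil\le n$. Draw $d$ uniformly from $\{0,\dots,s-1\}$, draw $d$ examples independently and uniformly from $D$, and output the hypothesis $1e$ that encodes them. The expected model cost is $(\ell+1)(s-1)/2+O(\log n\ell)$.

**Data likelihood.** Take $R$ so large that all these hypotheses are available, and that $t=t(R)$ exceeds the length of a shortest program for $f$ and its running time on every input of $D$. Every $u$ extending this program agrees with $f$ on $D$. Hence
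$$-\log\xi_t(E)\le K(f)+\mathrm{NLL}(E;f)$$
for every list $E$ of examples from $D$. Let $E_1,\dots,E_s$ be independent uniform examples from $D$. By telescoping,
$$\frac1s\sum_{d=0}^{s-1}\mathbb E\,\mathrm{NLL}(D;Q_{t,E_{1:d}})=\frac ns\,\mathbb E[-\log\xi_t(E_{1:s})]\le\frac ns K(f)+\mathrm{NLL}(D;f).\tag{2}$$
Rounding the logits adds at most $n2^{-t}$, which tends to zero. The first claim follows from
$$\frac{(\ell+1)(s-1)}2+\frac{nk}s\le\sqrt{2nk(\ell+1)}.$$
If $K(f)+\mathrm{NLL}(D;f)\le k$, then $s\le n$ bounds the whole right side of (2) by $nk/s$. This gives the second claim. ∎

### A.2 The Hard Distribution

In A.2–A.5, $A$ is any randomized rule for choosing a posterior from a dataset. It need not be computable. We use Bernstein's inequality in the following form. A sum of independent centered variables in $[-1,1]$, with total variance at most $v$, exceeds $r>0$ with probability at most $\exp(-r^2/(2v+2r/3))$.

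**Parameters.** Fix an integer $J\ge6$. Assume that $\Lambda\ge1$, that $k\le n$, and that $k$ is sufficiently large in terms of $J$. Put $N=2^\ell$ and
$$\kappa=\Big\lfloor\frac{2k}{(J+1)^2}\Big\rfloor,\qquad\gamma=\frac1N\Big\lfloor N\min\Big\{\frac1J,\sqrt{\frac{\kappa\Lambda}{n}}\Big\}\Big\rfloor,\qquad w=\gamma n.$$
These choices give
$$2^\Lambda\le\frac N{n^2},\qquad\frac{\Lambda\kappa}\gamma\ge w,\qquad w\ge\min\Big\{\frac nJ,\sqrt{n\kappa\Lambda}\Big\}-1\ge\kappa.\tag{3}$$
The last inequality uses $n\ge\kappa(J+1)^2/2$.

**Tables and keys.** A *table* $G$ assigns to each $x\in\{0,1\}^\ell$ a class $c(x)\in\{0,\dots,J\}$, a vector $a(x)\in\mathbb F_2^{J\kappa}$ and a mask bit $g(x)$. In a *random table* all entries are independent, $a(x)$ and $g(x)$ are uniform, and each class $j\ge1$ has probability $\gamma$. Let $S_j=\{x:c(x)=j\}$.

A *key* is a tuple $\theta=(\theta_1,\dots,\theta_J)$ with $\theta_j\in\mathbb F_2^{j\kappa}$. It has at most $kJ/(J+1)$ bits. The labeling function is
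$$F(x)=g(x)+\langle a(x),\theta_{c(x)}\rangle\pmod 2,$$
where each $\theta_j$ is padded with zeros and $\theta_0=0$.

**The experiment.** Given $G$:

1. Draw $\theta$ uniformly. Draw $n$ independent uniform inputs and label them by $F$ to obtain $D$.
2. Run $A$ to obtain $\phi$, and draw $h\sim\beta_\phi$.
3. Using fresh randomness, draw $D'$ from the conditional law of $D$ given $(F,h)$.

Given $(F,h)$, the datasets $D$ and $D'$ are independent and identically distributed. We regard their inputs $X,X'$ as sets and put $V=X\cap X'$. The law of $(D,\phi,h,D')$ depends on $(G,\theta)$ only through $F$.

For a code $M$, write $q_h=m(h)$ and
$$Z=\log\frac{\beta_\phi(h)}{\alpha(h)}+\mathrm{NLL}(D;q_h),$$
so that $L_M(D;A)=\mathbb E[Z\mid D,\phi]$. Class $j\ge1$ is *learned* if
$$\sum_{x\in S_j}\big(2q_h(F(x)\mid x)-1\big)>\frac{\gamma N}J.\tag{4}$$
This condition depends only on $G$, $\theta_j$ and $h$. Let $U$ be the number of indices $i$ for which $x_i$ lies in an unlearned class $j\ge1$.

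### A.3 Shared Inputs and Unlearned Classes Are Costly

**Lemma 1.** *For every $G$, $\theta$ and $M$, with probability at least $1-2^{-w}$,*
$$Z\ge\Lambda|V|+U-3w-3.$$

*Proof.* Put $\rho_h(x)=2q_h(F(x)\mid x)$ on the unlearned classes $j\ge1$, and $\rho_h(x)=1$ elsewhere. Then
$$2^{\Lambda|V|+U-Z}\le\frac{\alpha(h)}{\beta_\phi(h)}\prod_{i=1}^n\rho_h(x_i)\,2^{\Lambda\mathbf 1[x_i\in X']}.$$
Take expectations, summing over $h$ with $(D,\phi)$ fixed. The factor $\beta_\phi(h)$ cancels. Enlarge the sum to all $h$ with $\Pr(h\mid F)>0$. For each such $h$, the inputs $x_i$ are now averaged independently of $D'$, so
$$\mathbb E\,2^{\Lambda|V|+U-Z}\le\sum_h\alpha(h)\,\mathbb E_{D'\mid F,h}\Big(\mathbb E_x\big[\rho_h(x)2^{\Lambda\mathbf 1[x\in X']}\big]\Big)^n,$$
where $x$ is uniform.

Each unlearned class violates (4), so $\mathbb E_x\rho_h(x)\le1+\gamma$. Also $\rho_h\le2$ and $|X'|\le n$. By (3), the inner expectation is at most
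$$1+\gamma+2\cdot2^\Lambda n/N\le1+\gamma+2/n.$$
The whole sum is therefore at most $e^{w+2}\le2^{2w+3}$. Markov's inequality gives the claim. ∎

### A.4 Learning a Key Requires Shared Inputs

Define
$$\pi_j(G)=\sum_h\max_\tau\ \Pr\big[\theta_j=\tau,\ \text{the sampled hypothesis is }h,\ \gamma|V|\le(j-1)\kappa\ \big|\ G\big].$$
This is the largest probability of guessing $\theta_j$ from $(G,h)$ while $V$ is small. It does not involve a code.

**Lemma 2.** *For a random table, $\mathbb E\,\pi_j(G)\le2\cdot2^{-\kappa/(8J)}$.*

*Proof.* Fix a guessing function $\hat\theta(G,h)$ that attains the maxima. Write $S=S_j$ and $r=(j-\frac12)\kappa$.

Because the mask is uniform, $F$ is a uniform function independent of $(c,a,\theta)$. Hence the whole tuple $(F,D,h,D')$ is independent of $(c,a,\theta)$. In particular, given $V$, the size of $V\cap S$ is binomial with mean $\gamma|V|$. Bernstein's inequality gives
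$$\Pr\big[\gamma|V|\le(j-1)\kappa,\ |V\cap S|>r\big]\le e^{-\kappa/(8J)}.$$
It remains to show that
$$\Pr\big[\hat\theta=\theta_j,\ |V\cap S|\le r\big]\le2^{(r-j\kappa)/2}=2^{-\kappa/4}.\tag{5}$$

*Change of measure.* Let $B=(c,a,\theta,F|_{S^c},h)$. Let $\Pr_0$ be the law under which $B$ keeps its distribution and $F|_S$ is uniform given $B$. Under both laws, the mask is recovered as $g(x)=F(x)+\langle a(x),\theta_{c(x)}\rangle$. Let $\psi(B,F|_S)$ be the density of the true law with respect to $\Pr_0$.

Under $\Pr_0$, the restriction $g|_S$ is uniform given $B$. The tuple $(c,a,g|_{S^c},h)$ is independent of $\theta_j$. Thus $(G,h)$ is independent of $\theta_j$, and
$$\Pr\nolimits_0[\hat\theta=\theta_j]=2^{-j\kappa}.$$
Let $u=\Pr[\,|V\cap S|\le r\mid B,F|_S\,]$ under the true law, with $u=0$ where $\psi=0$. By Cauchy–Schwarz and $u^2\le u$, the left side of (5) equals
$$\mathbb E_0\big[\mathbf 1[\hat\theta=\theta_j]\,\psi u\big]\le2^{-j\kappa/2}\,\big(\mathbb E_0[\psi^2u]\big)^{1/2}.\tag{6}$$

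*Second moment.* The hypothesis depends on $F$ only through $D$. So, given $(B,D)$, the restriction $F|_S$ is uniform among the functions that agree with $D$. Bayes' rule gives
$$\psi\cdot\Pr(D\mid B,F|_S)=\Pr(D\mid B)\,2^{|X\cap S|}\,\mathbf 1[F|_S\text{ agrees with }D].$$
Given $(B,F|_S)$, the datasets $D,D'$ are independent and identically distributed. Applying the identity to each of them,
$$\psi^2u=\sum_{D,D':\ |X\cap X'\cap S|\le r}\Pr(D\mid B)\Pr(D'\mid B)\,2^{|X\cap S|+|X'\cap S|}\,\mathbf 1[F|_S\text{ agrees with both}].$$
A uniform $F|_S$ agrees with both datasets with probability at most $2^{-|(X\cup X')\cap S|}$. After averaging over $F|_S$, each term is at most $\Pr(D\mid B)\Pr(D'\mid B)\,2^{|X\cap X'\cap S|}$. Therefore $\mathbb E_0[\psi^2u]\le2^r$, and (6) gives (5). ∎

### A.5 Good Tables

Write $\chi_\tau(x)=(-1)^{\langle a(x),\tau\rangle}$. A table is *regular* if, for every $j\ge1$ and every nonzero $\tau\in\mathbb F_2^{j\kappa}$,
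$$|S_j|\le2\gamma N\qquad\text{and}\qquad\sum_{x\in S_j}\chi_\tau(x)\le\frac{\gamma N}{4J^2}.$$

**Lemma 3.** *A random table is regular with probability at least $1-2^{-\kappa}$. For a regular table and any fixed predictor, at most $8J^2$ values of $\theta_j$ satisfy (4).*

*Proof.* By Bernstein's inequality, each of the at most $J2^{J\kappa}$ conditions fails with probability at most $\exp(-\gamma N/(48J^4))$. By (3), $\gamma N\ge\kappa n$. Since $n\ge k$ is large in terms of $J$, a union bound proves the first claim.

For the second claim, put $p(x)=(-1)^{g(x)}(2q_h(0\mid x)-1)\in[-1,1]$. The sum in (4) equals $\sum_{x\in S_j}p(x)\chi_{\theta_j}(x)$. Suppose $s$ values $\tau$ of $\theta_j$ satisfy (4). Summing over them and applying Cauchy–Schwarz,
$$\Big(\frac{s\gamma N}J\Big)^2\le|S_j|\sum_{x\in S_j}\Big(\sum_\tau\chi_\tau(x)\Big)^2\le2\gamma N\Big(2s\gamma N+\frac{s^2\gamma N}{4J^2}\Big).$$
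This rearranges to $s\le8J^2$. ∎

A table is *good for $A$* if it is regular and $\sum_j\pi_j(G)<2^{-\kappa/(16J)}$. Goodness depends on $A$ only through the conditional law of $h$ given $D$.

**Proposition 1.** *For every $\varepsilon>0$ there are $J$, $k_0$ and $\eta>0$ such that the following hold for every rule $A$, whenever $\Lambda\ge1$ and $k_0\le k\le n$.*

1. *A random table is good for $A$ with probability at least $1-2^{-\eta k}$.*
2. *For every good table $G$ and every code $M$,* $\ \Pr[L_M(D;A)\le(1-\varepsilon)L^\ast\mid G]\le2^{-\eta k}$.

*Proof.* By Lemmas 2 and 3 and Markov's inequality, a random table fails to be good with probability at most $2^{-\kappa}+2J\cdot2^{-\kappa/(16J)}$. This proves part 1 for any fixed $J$.

Fix a good table and a code. We exclude three events.

- The conclusion of Lemma 1 fails. This has probability at most $2^{-w}$.
- Some class $j\ge1$ contains fewer than $(1-1/J)w$ examples of $D$. By Bernstein's inequality, this has probability at most $Je^{-w/(3J^2)}$.
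- Some class $j$ is learned although $\gamma|V|\le(j-1)\kappa$. By Lemma 3, $\theta_j$ then lies in a list of at most $8J^2$ values determined by $h$. This has probability at most $8J^2\sum_j\pi_j(G)$.

Their total probability $\zeta$ is $2^{-\Omega(k)}$, with a constant depending only on $J$.

Suppose none of them occurs, and exactly $i$ classes are learned. If $i\ge1$, some learned class has index at least $i$. By (3),
$$\Lambda|V|\ge(i-1)\Lambda\kappa/\gamma\ge(i-1)w.$$
The bound $\Lambda|V|\ge(i-1)w$ is trivial if $i=0$. In either case,
$$U\ge(J-i)(1-1/J)w\ge(J-i-1)w.$$
Lemma 1 now gives
$$Z\ge L_0:=(J-5)w-3.$$

We pass from $Z$ to its conditional expectation. By Markov's inequality, $\Pr[Z<L_0\mid D,\phi]\le1/J$ except with probability $J\zeta$. The negative part of $Z$ is at most $\alpha(h)/\beta_\phi(h)$, whose conditional expectation is at most one. So, except with probability $J\zeta$,
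$$L_M(D;A)\ge(1-1/J)L_0-1.$$
Finally,
$$Jw\ge\min\{n,\sqrt{nJ^2\kappa\Lambda}\}-J\qquad\text{and}\qquad J^2\kappa\ge\frac{2kJ^2}{(J+1)^2}-J^2.$$
Since $L^\ast\ge k$, choosing $J$ large and then $k_0$ large makes $(1-1/J)L_0-1>(1-\varepsilon)L^\ast$. ∎

### A.6 Proof of Theorem 2

By Proposition 1, a good table exists. We show that one can be computed from $A,J,n,\ell,k$.

The optimizer always halts and branches finitely, so its computation tree on each input is finite. Thus $p_D=\Pr(D,h\mid F)$ is a computable real, uniformly in $D$, $h$ and $F$. So is
$$\Pr(D,D',h\mid F)=\frac{p_D\,p_{D'}}{\sum_{D''}p_{D''}},$$
read as zero when the denominator vanishes. A small denominator causes no difficulty, since the quotient is at most the denominator.

Each term in the series defining $\pi_j(G)$ is therefore computable. The tail of the series is bounded by the tail of the computable probability distribution $\Pr(h\mid G)$. Hence $\pi_j(G)$ is computable, and the strict inequality in the definition of goodness can be verified in finite time whenever it holds. Test all the finitely many tables in parallel, and let $G$ be the first that is verified to be good.

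Use the distribution of A.2 with this $G$. Proposition 1 gives the probability bound for every code.

It remains to bound $C^{\text{two-part}}(D)$. For a key $\theta$, let $f_\theta$ read the first $\ell$ bits $x$ of its input, padding with zeros if necessary. It outputs logit $n$ for the label $F(x)$ and logit $0$ for the other label. Then
$$\mathrm{NLL}(D;f_\theta)=n\log(1+e^{-n})\le1.$$
A program for $f_\theta$ contains $A$, the parameters and the key, so
$$K(f_\theta)\le\frac{J}{J+1}\,k+O(K(A)+\log n\ell+\log J).$$
This is at most $k-1$ when $c_0$ is large enough. ∎

### A.7 Proofs of Theorems 3 and 4

Both proofs generate the table from a uniform seed $\sigma$ of $\lambda=\lfloor k/(2J+2)\rfloor$ bits. The labeling program stores $\sigma$, $\theta$ and the parameters. Its length is at most $\lambda+kJ/(J+1)+O(\log n\ell)\le k-1$, and its loss is at most one, as in A.6. Since $\gamma N$ is an integer, a random table can be read from $\ell+J\kappa+1$ uniform bits per input.

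**Proof of Theorem 3.** Read the oracle as a list of independent random tables $G_\sigma$, one for each seed. Draw $\sigma$, and generate $D$ from $G_\sigma$. A label requires only one row of the table, so it is computable in time $\mathrm{poly}(n,\ell)$.

Equivalently, draw an oracle $\mathcal O'$, a seed $\sigma$ and a table $G$ independently. Form the real oracle $\mathcal O$ by replacing table $\sigma$ of $\mathcal O'$ with $G$. The run of $A^{\mathcal O'}$ on $D$ is independent of $\sigma$. If it makes at most $2^{\lambda/2}$ queries, it touches table $\sigma$ with probability at most $2^{-\lambda/2}$. Otherwise it coincides with the run of $A^{\mathcal O}$ on the same random choices.

For fixed $\mathcal O'$, Proposition 1 applies to the rule $A^{\mathcal O'}$. Part 2 holds for every code, including the one determined by $(\mathcal O',\sigma,G)$. The probability of codelength at most $(1-\varepsilon)L^\ast$ is therefore at most $2^{-\lambda/2}+2\cdot2^{-\eta k}$. Choose $c_1$ small enough. ∎

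**Proof of Theorem 4.** Take $J$ from Proposition 1 with $\varepsilon/4$ in place of $\varepsilon$. A table has size polynomial in $n$, and hence in $\lambda$. Read $G_\sigma$ from the output of the generator in Assumption 1. Sampling and labeling then take a fixed polynomial time, which proves part 1.

For a fixed table $G$ and an independent uniform index $i$, define
$$\Phi(G)=I(D;h)+n\,H(y_i\mid x_i,h)\ \ge0.$$
We use three properties of $\Phi$.

*It lower-bounds every code.* We have $\mathbb E\,\mathrm{KL}(\beta_\phi\|\alpha)\ge I(D,\phi;h)\ge I(D;h)$, and expected log loss is at least conditional entropy. Hence $\mathbb E[L_M(D;A)\mid G]\ge\Phi(G)$.

*It is large on good tables.* Let $\bar A$ be the rule whose posterior on $D$ is the conditional law of $h$ given $D$. It has the same good tables as $A$. Consider the code whose prior is the law of $h$, and whose predictor is the conditional law of $y_i$ given $(x_i,h)$. The expected codelength of $\bar A$ under this code is exactly $\Phi(G)$. By Proposition 1, for good $G$ and large $n$,
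$$\Phi(G)\ge(1-2^{-\eta k})(1-\varepsilon/4)L^\ast\ge(1-\varepsilon/2)L^\ast.$$

*It can be estimated.* We have
$$\Phi(G)=H(D)+H(h)-H(D,h)+nH(y_i,x_i,h)-nH(x_i,h).$$
Given $G$, each of these five distributions is sampled by a polynomial-size circuit. Applying an entropy estimator to $n$ independent copies gives each entropy within $1/n$. This gives $\Phi(G)$ within $5$.

Consider the test that accepts when the estimate is at least $(1-\varepsilon/2)L^\ast-5$. With any estimator, it accepts every good table, and so accepts a random table with probability $1-o(1)$. With any estimator, it rejects whenever $\Phi(G)<(1-\varepsilon/2)L^\ast-10$. By Assumption 1, this last inequality can hold for only an $o(1)$ fraction of the tables $G_\sigma$. Thus, for large $n$ and every code,
$$\mathbb E\,L_M(D;A)\ge\mathbb E_\sigma\Phi(G_\sigma)\ge(1-\varepsilon)L^\ast.\qquad∎$$
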